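# Exact Equilibria of Multi-Resource General Lotto Games with a Two-out-of-Three Winning Rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many systems are designed to survive the loss of one defense but not two. We study the corresponding multi-resource General Lotto game, in which a contest goes to the player who allocates more of at least two of three resource types. We solve this game for arbitrary positive budgets, imposed in expectation. The equilibrium payoff is the classic Lotto payoff at an effective budget ratio, which is the root of an explicit quadratic. The equilibrium marginals are unique, and unless the three budget ratios coincide, their densities are governed by a Cantor-type staircase. We then determine the unique equilibrium investments under linear costs. This also gives an equilibrium of the all-pay chopstick auction for arbitrary positive bidder- and object-specific costs. The solution extends to trees of AND, OR and non-nested two-out-of-three gates whose leaves are distinct types, and hence to every monotone comparison rule on at most three types. Finally, we show that the natural $k$-out-of-$T$ version of our formula fails whenever $T\ge4$ and $1<k<T$.

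## I. Introduction

Redundancy is a basic tool for protecting a system against a strategic adversary. A controller may act on the majority of three independent channels, and a facility may remain safe as long as two of its physical, network and human safeguards hold. Each safeguard consumes its own kind of resource, and the defender is rarely equally well placed on all of them. A planner then needs to know what an advantage in one resource is worth against a deficit in another.

Paarporn, Aghajan and Marden [1] introduced multi-resource General Lotto games to address such questions. They solved the weakest-link rule, under which the defender must prevail in every resource type, and a rule that adds the types linearly. In both cases the payoff is the classic one at an effective budget ratio, and every positive allocation is drawn from a uniform distribution.

Among rules that compare allocations type by type, the smallest one that cannot be built from weakest-link and best-shot rules on disjoint sets of types is two-out-of-three. Here each player must coordinate several types while keeping the opponent unsure which ones it will rely on. For identical players, this is the all-pay form of the chopstick auction of Szentes and Rosenthal [3]. Their solution has the same marginal on all three objects for both bidders. It does not cover relative strengths that vary from type to type, which is the situation that the multi-resource model was built to describe. In this paper, we solve that case.

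### A. Contributions

- Our main result solves the two-out-of-three game for all positive budgets (Theorem 3.1). It gives the value in closed form, explicit equilibrium strategies, and the marginals shared by all equilibria.
- We find the unique equilibrium investments under linear costs, and an equilibrium of the asymmetric all-pay chopstick auction (Theorem 4.1).
- We extend both results to trees of AND, OR and non-nested two-out-of-three gates with distinct leaves (Theorem 5.1).
- We determine exactly which quota rules obey our payoff formula at all budgets (Proposition 5.1).

### B. Related works

The closest work is [3], where the symmetric chopstick auction is solved by a uniform distribution on the surface of a tetrahedron; see [6] for a review of the all-pay form. The case of three equal budget ratios in Theorem 3.1 is essentially that solution, and we take the tetrahedron from it. The new ingredients are a family of discrete distributions on the same surface, and a way of mixing them that absorbs any asymmetry. Further symmetric auctions are solved in [4]. Ewerhart [5] found a second equilibrium of the symmetric chopstick auction, with fractal support. In our setting the staircase appears in the marginals, so no choice of equilibrium avoids it.

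Asymmetric majority contests have been studied under other assumptions. Weinstein [8] gives bounds for three battlefields with one hard budget per player. Kuang and Lu [9] treat unequal costs when each battle is a Tullock contest. Combinations of weakest-link and best-shot objectives are solved in [7], and [10] lets defensive resources be routed among the types of a weakest-link game. A recent survey is [11]. To our knowledge, no exact solution of the two-out-of-three game with unequal budget ratios was known.

From [1] we borrow the plan of bounding each payoff by a linear function of the allocation, and the strategies used at AND and OR gates. As in [1], [2], the weaker player abstains with a suitable probability.

**Notation:** We write $z_+=\max\{z,0\}$, and $\mathbb 1\{E\}$ for the indicator of $E$. The variable $U$ is uniform on $[0,1]$. A *down-set* is a subset of $[0,1]$ that contains $[0,s]$ whenever it contains $s$.

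## II. Problem formulation

### A. Classic, single-resource General Lotto game

Players $\mathcal X$ and $\mathcal Y$ randomize allocations of one resource over contests $c=1,\dots,C$, whose values $v_c>0$ sum to one. Their expected totals may not exceed $X$ and $Y$, and each contest goes to the larger allocation. The equilibrium payoff of $\mathcal X$ is $L(Y/X)$ [2], where

$$
L(\alpha)=\begin{cases}1-\alpha/2,&\alpha\le1,\\ 1/(2\alpha),&\alpha>1.\end{cases}
$$

We will use the identities

$$
2L(\alpha)=1+\min\{1,1/\alpha\}-\min\{1,\alpha\},\qquad L(1/\alpha)=1-L(\alpha).\tag{1}
$$

### B. Multi-resource General Lotto game

There are now $T$ resource types, with budgets $X_t,Y_t>0$ and budget ratios $r_t=Y_t/X_t$. A strategy of $\mathcal X$ is a random allocation $\mathbf x=(x_{c,t})\ge0$ with $\mathbb E\sum_c x_{c,t}\le X_t$ for every $t$. Strategies $\mathbf y$ of $\mathcal Y$ are defined likewise, and the players randomize independently.

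Player $\mathcal X$ wins type $t$ at contest $c$ if $x_{c,t}\ge y_{c,t}$, and otherwise $\mathcal Y$ wins it. A *monotone comparison rule* $W(x_c,y_c)\in\{0,1\}$ is a nonconstant, nondecreasing function of the set of types won by $\mathcal X$. The payoffs are

$$
\pi_{\mathcal X}(\mathbf x,\mathbf y)=\mathbb E\sum_c v_cW(x_c,y_c),\qquad \pi_{\mathcal Y}=1-\pi_{\mathcal X}.
$$

An equilibrium is a pair of mutual best responses. When one exists, $\mathcal X$'s equilibrium payoff is the *value*, and a strategy belongs to an equilibrium exactly when it guarantees its owner the equilibrium payoff.

Under the *$k$-out-of-$T$ rule*, $\mathcal X$ needs at least $k$ types. The weakest-link rule is $k=T$, and its value is $L(\sum_t r_t)$ [1]. The best-shot rule is $k=1$.

## III. Results: Equilibrium characterization of the two-out-of-three game

Let $T=3$ and $k=2$. Define the *effective ratio* $R>0$ by

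$$
\sum_{t=1}^3L(r_t/R)=\frac32.\tag{2}
$$

The left side is continuous and strictly increasing in $R$, with limits $0$ and $3$, so $R$ is well defined. Put

$$
p_t=\min\{1,R/r_t\},\qquad q_t=\min\{1,r_t/R\}.
$$

By (1), equation (2) says that $\sum_tp_t=\sum_tq_t$. Denote this common sum by $2+\delta$.

For each $t$, at least one of $p_t,q_t$ equals one, so one of the two vectors has two entries equal to one. Hence $0<\delta\le1$, with $\delta=1$ exactly when $r_1=r_2=r_3$. Also $p_tq_t=p_t+q_t-1$, so the weights

$$
w_t=\frac{p_tq_t}{1+2\delta}\tag{3}
$$

sum to one. For $x,y\in\mathbb R^T_{\ge0}$, write

$$
\ell_{\mathcal X}(x)=\sum_tw_t\frac{x_t}{X_t},\qquad \ell_{\mathcal Y}(y)=\sum_tw_t\frac{y_t}{Y_t},\qquad M=\tfrac12\min\{R,1/R\}.
$$

We next define the staircase. Let $D_0=\{1\}$, and for $j\ge1$ let $D_j$ be the set of odd multiples of $2^{-j}$ in $(0,1)$. Put $\theta=2\delta/(1+\delta)$. For $\delta<1$, let

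$$
\Gamma=\sum_{j\ge0}(1-\theta)\theta^j\,\mathrm{Unif}(D_j),
$$

and for $\delta=1$ let $\Gamma=\mathrm{Unif}[0,1]$. Let $\phi$ be the quantile function of $\Gamma$, and let $\Phi(u)=\int_0^u\phi$. Since $\Gamma$ has full support, $\phi$ maps $[0,1]$ continuously onto itself.

**Theorem 3.1.** *Consider the two-out-of-three game with arbitrary positive budgets.*

*(i) The value is $L(R)$. If $r_1\le r_2\le r_3$ and $h=r_2r_3/(r_2+r_3)$, then*

$$
R=\begin{cases}\frac12\left(h+\sqrt{h^2+4hr_1}\right),&r_2^2\ge r_1r_3,\\[1mm] \frac12\left(\sqrt{r_3^2+4r_3(r_1+r_2)}-r_3\right),&r_2^2\le r_1r_3.\end{cases}\tag{4}
$$

*(ii) The strategies $\mathbf x^*,\mathbf y^*$ constructed in Section VI form an equilibrium. For all deterministic allocations $\mathbf x,\mathbf y$, affordable or not,*

$$
\begin{aligned}
\pi_{\mathcal X}(\mathbf x,\mathbf y^*)&\le L(R)-M+M\sum_c\ell_{\mathcal X}(x_c),\\
\pi_{\mathcal Y}(\mathbf x^*,\mathbf y)&\le 1-L(R)-M+M\sum_c\ell_{\mathcal Y}(y_c).
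\end{aligned}\tag{5}
$$

*(iii) In every equilibrium, $x_{c,t}$ is positive with probability $m_t=p_t\min\{1,1/R\}$. Conditional on being positive, it is distributed as*

$$
\frac{2(1+2\delta)\,v_cX_t}{m_t}\,\Phi(U).\tag{6}
$$

*The same holds for $y_{c,t}$, with $Y_t$ and $q_t\min\{1,R\}$ in place of $X_t$ and $m_t$.*

Equation (2) has a simple reading. Imagine that the types are fought as three separate classic Lotto games. Then $R$ is the factor by which $\mathcal Y$'s budgets must be divided for each player to win half of the types on average.

Formula (4) interpolates between the two rules of [1]. As $r_1\to0$, type 1 is conceded to $\mathcal X$, and $R$ tends to the best-shot ratio $h$. As $r_3\to\infty$, it tends to the weakest-link ratio $r_1+r_2$.

The marginals are very different from those in [1]. The density of $\Phi(U)$ at the point $\Phi(u)$ is $1/\phi(u)$. When the ratios are unequal, $\phi$ takes each dyadic rational in $(0,1]$ on an interval, and these intervals have total length one. Thus $\phi$ is continuous and nonconstant, yet has derivative zero almost everywhere. In particular, no equilibrium marginal is a finite mixture of uniform distributions and atoms.

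For example, $r=(\frac12,1,2)$ gives $R=1$, $\delta=\frac12$ and $\theta=\frac23$. Then $\phi(u)$ is the classical Cantor function evaluated at $\min\{1,3u/2\}$.

## IV. Strategic investment of multiple resources

Following [1], suppose that the players first buy their budgets simultaneously, at unit costs $\kappa_t>0$ for $\mathcal X$ and $\sigma_t>0$ for $\mathcal Y$. Each then receives its equilibrium payoff in the resulting Lotto game, less its expenditure.

Zero purchases are allowed. A type with $Y_t=0$ is always won by $\mathcal X$, and a type with $X_t=0<Y_t$ can always be won by $\mathcal Y$. What remains is a constant rule or a smaller rule covered by Theorem 5.1. So the value $V(X,Y)$ exists for all nonnegative budget vectors.

We also consider the one-stage *all-pay auction*, in which the players choose allocations directly and pay for them at the same unit costs.

**Theorem 4.1.** *Consider the two-out-of-three rule, and compute $R,w,M$ from the ratios $r_t=\kappa_t/\sigma_t$. The investment game has exactly one equilibrium in deterministic purchases,*

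$$
X_t^*=\frac{Mw_t}{\kappa_t},\qquad Y_t^*=\frac{Mw_t}{\sigma_t}.
$$

*The net payoffs are $(1-R)_+$ for $\mathcal X$ and $(1-1/R)_+$ for $\mathcal Y$. The strategies $\mathbf x^*,\mathbf y^*$ at these budgets form an equilibrium of the all-pay auction, with the same net payoffs.*

The players therefore spend equal amounts on each type separately. By (3), spending on type $t$ is proportional to $\min\{r_t/R,R/r_t\}$. Most money goes to the type whose cost ratio is closest to the effective ratio, on a logarithmic scale. Under the weakest-link rule, it goes instead to the type in which the defender is at the greatest disadvantage.

*Proof.* We have $Y_t^*/X_t^*=r_t$, and both players spend $M$. At these budgets, $M\ell_{\mathcal X}(x)=\kappa\cdot x$ and $M\ell_{\mathcal Y}(y)=\sigma\cdot y$. Moreover,

$$
L(R)-M=(1-R)_+,\qquad 1-L(R)-M=(1-1/R)_+.
$$

So (5) says that no deviation earns more than the stated net payoff, in either game. The stated strategies attain these payoffs.

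For uniqueness, note that the investment game has the same equilibria as the zero-sum game with payoff $V(X,Y)-\kappa\cdot X+\sigma\cdot Y$. Hence, if $(X',Y')$ is an equilibrium, so is $(X',Y^*)$.

By a change of units, multiplying $X_t'$ by $\lambda>0$ has the same effect on $V$ as dividing $Y_t^*$ by $\lambda$. Neither deviation is profitable. Adding the two resulting inequalities gives

$$
\kappa_tX_t'(\lambda-1)+\sigma_tY_t^*(1/\lambda-1)\ge0\qquad\text{for all }\lambda>0.
$$

The left side vanishes at $\lambda=1$, so its derivative vanishes there too. Thus $\kappa_tX_t'=\sigma_tY_t^*$, that is, $X'=X^*$. The same argument gives $Y'=Y^*$. ∎

## V. Voting trees and higher quotas

A *voting tree* is a rooted tree whose leaves are the $T$ types, each appearing once. Player $\mathcal X$ wins an AND gate by winning all its children, and an OR gate by winning at least one. A *voting gate* has three children, of which $\mathcal X$ must win two. We require that no voting gate lie below another. The winner of the root wins the contest.

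Assign the ratio $r_t$ to leaf $t$. A gate whose children have ratios $R_i$ receives a ratio $R$, and gives a share $\omega_i$ to child $i$, as follows.

| Gate | Ratio $R$ | Share $\omega_i$ |
|---|---|---|
| AND | $\sum_iR_i$ | $R_i/R$ |
| OR | $(\sum_i1/R_i)^{-1}$ | $R/R_i$ |
| Voting | (2), with $R_i$ in place of $r_i$ | (3), with $R_i$ in place of $r_i$ |

Let $R$ be the ratio of the root, and let $w_t$ be the product of the shares on the path to leaf $t$.

**Theorem 5.1.** *For every voting tree and all positive budgets, the value is $L(R)$. There is an equilibrium satisfying (5), and each marginal is the same in all equilibria. Theorem 4.1 holds with these $R$ and $w$.*

Up to relabeling and the removal of irrelevant types, every monotone comparison rule on at most three types is one of the following: a single type, an AND, an OR, $1\wedge(2\vee3)$, $1\vee(2\wedge3)$, or two-out-of-three. All of these are voting trees.

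For the weakest-link rule we recover the investments found in [1]. The positive net payoffs printed there, $1-R/2$ and $1-1/(2R)$, omit the stronger player's expenditure. Once it is subtracted, the payoffs are continuous at $R=1$.

Equation (2) suggests a formula for every quota. Define $R_{k,T}$ by

$$
\sum_{t=1}^TL(r_t/R_{k,T})=k-\tfrac12.\tag{7}
$$

For $k=T$ this gives $\sum_tr_t$, and for $k=1$ it gives $(\sum_t1/r_t)^{-1}$. So (7) contains Theorem 3.1 as well as the weakest-link and best-shot results of [1]. It holds for no other quota.

**Proposition 5.1.** *Consider the $k$-out-of-$T$ rule on a single contest. The value equals $L(R_{k,T})$ for all positive budgets if and only if $k=1$, $k=T$, or $(k,T)=(2,3)$.*

The proof is in Appendix B.

## VI. Equilibrium analysis and derivations

The proof of Theorem 3.1 proceeds as follows.

- We define a random vector of *ranks* on the tetrahedron and prove an inequality for it (Lemmas 6.1 and 6.2).
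- We convert ranks into allocations, against which the opponent's winning probability has a linear upper bound (Lemma 6.3).
- We show that two such bounds with matching constants determine the value and the marginals (Lemma 6.4).
- We check that (2) makes the constants match.

### A. Proposed strategies

Fix $p\in(0,1]^3$ with $\sum_tp_t=2+\delta$ and $0<\delta\le1$.

**Definition 1.** The *level-$0$ triple* is $(1,1,0)$. For $j\ge1$, put $n=2^{j-1}$, and let $A,B$ be independent and uniform on $\{\pm\frac12,\pm\frac32,\dots,\pm(n-\frac12)\}$. Let $Z\in\{-n+1,\dots,n\}$ be congruent to $A+B$ modulo $2n$. The *level-$j$ triple* is $(|A|,|B|,|Z|)/n$.

These triples lie on the surface of the tetrahedron with vertices $(0,0,0)$, $(1,1,0)$, $(1,0,1)$ and $(0,1,1)$.

**Definition 2.** If $\delta<1$, draw a level $j\ge0$ with probability $(1-\theta)\theta^j$. Independently, draw a type $t$ with probability $(1-p_t)/(1-\delta)$. Draw a level-$j$ triple, give its third entry to type $t$, and give its first two entries to the other types. The result is the *rank vector* $\rho$.

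If $\delta=1$, let $\rho$ be the limit in distribution of the level-$j$ triples. That is, $\rho=(|A|,|B|,|Z|)$, where $A,B$ are independent and uniform on $[-1,1]$, and $Z\in(-1,1]$ is their sum modulo $2$.

**Definition 3.** Given $\rho$, draw $U_1,U_2,U_3$ independently as follows. If $\rho_t=0$, put $U_t=0$. Otherwise, let $U_t$ be uniform on $\{u:\phi(u)=\rho_t\}$, which is an interval if $\delta<1$ and a point if $\delta=1$. Set

$$
\xi_t=p_t\Phi(U_t).
$$

### B. Proof of Theorem 3.1

**Lemma 6.1.** *For all down-sets $S_1,S_2,S_3$,*

$$
\mathbb P(\rho_t\in S_t\text{ for at least two }t)\le\sum_t\mathbb E\big[\rho_t\mathbb 1\{\rho_t\in S_t\}\big].\tag{8}
$$

*Proof.* The inequality is preserved by mixing and by permuting coordinates, so it suffices to prove it for each level. The case $\delta=1$ then follows by taking limits, since the limiting marginals have no atoms.

At level $0$, if two of the events occur, then one of the first two occurs. That event contributes $1$ to the right side.

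At level $j\ge1$, the three events have the form

$$
\{|A|<a\},\qquad\{|B|<b\},\qquad\{Z\in\mathcal Z\},
$$

with integers $0\le a,b\le n$. Put $d=|\mathcal Z|$ and $s=\sum_{z\in\mathcal Z}|z|$. Any two of $A,B,Z$ determine the third, and $Z$ is uniform on its $2n$ values. The right side of (8) is therefore

$$
\frac{a^2+b^2+s}{2n^2}.
$$

Among the $4n^2$ pairs $(A,B)$, the pairwise intersections of the three events contain $4ab$, $2ad$ and $2bd$ pairs. We bound the triple intersection by a count of the kind that appears in Pollard's theorem [12].

For an integer $z$, the number of pairs with $|A|<a$, $|B|<b$ and $A+B=z$ equals the length of $(-a,a)\cap(z-b,z+b)$. This length is

$$
\big(a+b-\max\{|z|,|a-b|\}\big)_+\ \ge\ a+b-|z|-\big(|a-b|-|z|\big)_+.
$$

Sum over $z\in\mathcal Z$, and use $\sum_{z\in\mathbb Z}(|a-b|-|z|)_+=(a-b)^2$. The triple intersection thus contains

$$
N_3\ge(a+b)d-s-(a-b)^2
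$$

pairs. The number of pairs that lie in at least two events is

$$
4ab+2(a+b)d-2N_3\le4ab+2s+2(a-b)^2=2(a^2+b^2+s).
$$

Dividing by $4n^2$ gives (8). ∎

The next lemma explains the geometric choice of level. It gives all three types the same distribution of positive ranks.

**Lemma 6.2.** *The rank $\rho_t$ is positive with probability $p_t$. Conditional on being positive, it has law $\Gamma$.*

*Proof.* For $\delta=1$ all three ranks are uniform, so suppose that $\delta<1$. The first two entries of a level-$j$ triple are uniform on $D_j$. After averaging over $j$, they have law $\Gamma$.

The third entry of a level-$j$ triple is zero with probability $2^{-j}$. For each $0\le i<j$, it lies in $D_i$ with probability $2^{i-j}$, and is then uniform on $D_i$. After averaging over $j$, it lies in $D_i$ with probability

$$
\sum_{j>i}(1-\theta)\theta^j2^{i-j}=(1-\theta)\theta^i\frac{\theta}{2-\theta}=\delta(1-\theta)\theta^i.
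$$

So the third entry has law $\Gamma$ with probability $\delta$, and is zero otherwise. Type $t$ receives this entry with probability $(1-p_t)/(1-\delta)$. Hence $\mathbb P(\rho_t=0)=1-p_t$. ∎

**Lemma 6.3.** *With probability $1-p_t$ we have $\xi_t=0$, and otherwise $\xi_t$ is distributed as $p_t\Phi(U)$. Its mean is*

$$
\mu_t=\frac{p_t^2}{2(1+2\delta)}.
$$

*For every $y\in\mathbb R^3_{\ge0}$,*

$$
\mathbb P(\xi_t\le y_t\text{ for at least two }t)\le y_1+y_2+y_3.\tag{9}
$$

*Proof.* By construction, $\rho_t=\phi(U_t)$. By Lemma 6.2, $U_t$ is zero with probability $1-p_t$ and is otherwise uniform on $[0,1]$. This gives the law of $\xi_t$. Its mean follows from the identity $\int_0^1\Phi=1/(2(1+2\delta))$, proved in Appendix A.

Fix $y$. Given $\rho$, the events $\{\xi_t\le y_t\}$ are independent, with probabilities $g_t(\rho_t)$. Each $g_t$ is nonincreasing, because the level sets of $\phi$ are ordered.

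We may therefore replace these events by $\{V_t<g_t(\rho_t)\}$, where $V_1,V_2,V_3$ are uniform on $[0,1]$ and independent of each other and of $\rho$. For fixed $V$, each new event says that $\rho_t$ lies in a down-set. Applying (8) and averaging over $V$ bounds the left side of (9) by

$$
\begin{aligned}
\sum_t\mathbb E[\rho_tg_t(\rho_t)]
&=\sum_tp_t\int_0^1\phi(u)\,\mathbb 1\{p_t\Phi(u)\le y_t\}\,du\\
&=\sum_t\min\{y_t,\,p_t\Phi(1)\}\le\sum_ty_t.\qquad∎
\end{aligned}
$$

We state the remaining step for an arbitrary monotone comparison rule, so that it also applies to trees.

**Definition 4.** A *certificate* consists of a number $R>0$, positive weights $w_t$ summing to one, and random vectors $\hat x,\hat y\in\mathbb R^T_{\ge0}$ with means $X,Y$. It is required that, for all deterministic $x,y\ge0$,

$$
\mathbb P(\hat x\text{ loses to }y)\le\frac R2\,\ell_{\mathcal Y}(y),\qquad
\mathbb P(\hat y\text{ loses to }x)\le\frac1{2R}\,\ell_{\mathcal X}(x),\tag{10}
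$$

even when all ties are resolved against the randomizing player.

Given a certificate with $R\le1$, define $\mathbf x^*$ by $x_c^*=v_c\hat x$. Define $\mathbf y^*$ by $y_c^*=v_c\hat y/R$ with probability $R$, and $\mathbf y^*=0$ otherwise. If $R>1$, exchange the players and replace $R$ by $1/R$. Both strategies meet their budgets exactly.

**Lemma 6.4.** *Given a certificate, $(\mathbf x^*,\mathbf y^*)$ is an equilibrium with value $L(R)$, and (5) holds. Every equilibrium has the same marginals as this one.*

*Proof.* By symmetry, assume $R\le1$, so that $M=R/2$. Outcomes are unchanged when both allocations are multiplied by the same positive constant. So (10) gives

$$
\pi_{\mathcal Y}(\mathbf x^*,\mathbf y)\le\sum_cv_c\frac R2\,\ell_{\mathcal Y}(y_c/v_c)=\frac R2\sum_c\ell_{\mathcal Y}(y_c)
$$

and

$$
\pi_{\mathcal X}(\mathbf x,\mathbf y^*)\le1-R+R\sum_c\frac{v_c}{2R}\,\ell_{\mathcal X}(Rx_c/v_c)=1-R+\frac R2\sum_c\ell_{\mathcal X}(x_c).
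$$

These are the inequalities (5). For admissible strategies, each sum on the right has expectation at most one. Thus $\mathbf x^*$ guarantees $L(R)$ and $\mathbf y^*$ guarantees $1-L(R)$, so they form an equilibrium.

Now let $\mathbf x$ be any equilibrium strategy of $\mathcal X$. By (5) and the positivity of $w$, it exhausts every budget. Fix a type $t$, and let $F_c$ and $G_c$ be the laws of $x_{c,t}$ and $y^*_{c,t}$. For a family $h=(h_c)$ of smooth functions with compact support in $(0,\infty)$, put

$$
\Lambda_F(h)=\sum_c\int h_c\,dF_c,\qquad\Lambda_G(h)=\sum_c\int h_c\,dG_c.
$$

Suppose that $\Lambda_G(h)>0$. For small $\varepsilon>0$, each map $\psi_c(s)=s+\varepsilon h_c(s)$ is an increasing bijection of $[0,\infty)$. Its inverse is $s-\varepsilon h_c(s)+O(\varepsilon^2)$, uniformly in $s$. Applying $\psi_c^{-1}$ to $y^*_{c,t}$ at every contest therefore gives an admissible strategy $\mathbf y'$.

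Let $\mathbf x'$ result from applying $\psi_c$ to $x_{c,t}$ at every contest. The pairs $(\mathbf x,\mathbf y')$ and $(\mathbf x',\mathbf y^*)$ produce identical comparisons. Hence, by (5),

$$
L(R)\le\pi_{\mathcal X}(\mathbf x,\mathbf y')=\pi_{\mathcal X}(\mathbf x',\mathbf y^*)\le L(R)+\varepsilon\frac{Mw_t}{X_t}\Lambda_F(h).
$$

We have shown that $\Lambda_G(h)>0$ implies $\Lambda_F(h)\ge0$. Both functionals are linear and $\Lambda_G\ne0$, so $\Lambda_F=\lambda\Lambda_G$ for some $\lambda\ge0$. That is, $F_c=\lambda G_c$ on $(0,\infty)$ for all $c$. Comparing total means gives $\lambda=X_t/Y_t$.

This determines each $F_c$, including its atom at zero. The same argument applies to $\mathcal Y$. ∎

*Proof of Theorem 3.1.* Take $R,p,q,\delta,w$ as in Section III. Construct $\xi$ from $p$, and put $\hat x_t=X_t\xi_t/\mu_t$. Since $r_tp_t=Rq_t$,

$$
r_t\mu_t=\frac{Rp_tq_t}{2(1+2\delta)}=\frac R2w_t.\tag{11}
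$$

The allocation $\hat x$ can lose to $y$ only if $\xi_t\le\mu_ty_t/X_t$ for at least two types. By (9) and (11), this has probability at most

$$
\sum_t\frac{\mu_ty_t}{X_t}=\frac R2\,\ell_{\mathcal Y}(y).
$$

Construct $\hat y$ in the same way from $q$. By (2), the vector $q$ has the same sum as $p$, and hence the same $\delta$. Exchanging the players replaces $r_t$ by $1/r_t$ and $R$ by $1/R$, and leaves $w$ unchanged. This gives the second inequality in (10), so we have a certificate.

Lemma 6.4 now gives the value, part (ii), and uniqueness of the marginals. Their form (6) follows from Lemma 6.3.

It remains to derive (4). The difference $\sum_tp_t-\sum_tq_t$ is increasing in $R$, and it vanishes at a point of $[r_1,r_3]$. At $R=r_2$ it equals $r_2/r_3-r_1/r_2$. So $R\le r_2$ exactly when $r_2^2\ge r_1r_3$. In the two cases, (2) becomes

$$
\frac R{r_2}+\frac R{r_3}=1+\frac{r_1}R\qquad\text{and}\qquad1+\frac R{r_3}=\frac{r_1+r_2}R,
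$$

respectively. Their positive roots are given in (4). ∎

### C. Proof of Theorem 5.1

We construct a certificate by induction on the tree. Exchanging the players swaps AND and OR gates, inverts all ratios, and preserves all shares. So it suffices to construct $\hat x$. Superscripts $i$ refer to the children of the current gate, so that $\ell_{\mathcal Y}=\sum_i\omega_i\ell^i_{\mathcal Y}$. Throughout, ties are resolved against $\mathcal X$.

**Step 1: Trees without voting gates.** We claim that there is a random vector $\bar x$ with mean $X$ and, for each $y$, a random variable $\eta(y)\ge0$ on the same probability space, such that

$$
\mathbb E\,\eta(y)=R\,\ell_{\mathcal Y}(y),\qquad s\bar x\text{ beats }y\text{ whenever }s>\eta(y).
$$

- At a leaf, take $\bar x=X_t$ and $\eta=y_t/X_t$.
- At an AND gate, play all the $\bar x^i$ and take $\eta=\sum_i\eta^i$. Its mean is $\sum_iR_i\ell^i_{\mathcal Y}=R\ell_{\mathcal Y}$.
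- At an OR gate, choose child $i$ with probability $\omega_i$. Play $\bar x^i/\omega_i$ there and zero elsewhere, and take $\eta=\omega_i\eta^i$. Its mean is $\sum_i\omega_i^2R_i\ell^i_{\mathcal Y}=R\ell_{\mathcal Y}$.

**Step 2: Voting gates.** The subtrees below a voting gate contain no voting gates, so Step 1 applies to them. Construct $\xi$ from the ratios $R_1,R_2,R_3$, independently of the subtrees. Play $(\xi_i/\mu_i)\bar x^i$ on child $i$.

This allocation loses only if $\xi_i\le\mu_i\eta^i$ for at least two children. Condition on the $\eta^i$ and apply (9), and then use (11). The probability of losing is at most

$$
\sum_i\mu_iR_i\,\ell^i_{\mathcal Y}=\frac R2\,\ell_{\mathcal Y}.
$$

**Step 3: Other nodes.** At a leaf, $\hat x=2UX_t$ satisfies (10).

At an AND gate, play all the $\hat x^i$. By the union bound, the probability of losing is at most $\sum_iR_i\ell^i_{\mathcal Y}/2=R\ell_{\mathcal Y}/2$.

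At an OR gate, choose child $i$ with probability $\omega_i$, and play $\hat x^i/\omega_i$ there and zero elsewhere. The probability of losing is at most $\sum_i\omega_i^2R_i\ell^i_{\mathcal Y}/2=R\ell_{\mathcal Y}/2$.

We thus obtain a certificate at the root, and Lemma 6.4 applies. The proof of Theorem 4.1 uses only (5), changes of units, and the existence of the value at nonnegative budgets. The last of these holds because fixing the winner of a leaf leaves a constant rule or a voting tree, possibly with irrelevant types. ∎

## VII. Conclusion

We have solved the two-out-of-three General Lotto game for arbitrary budgets, together with its investment stage and its use as a non-nested gate in larger trees. The value has a short algebraic form, although unequal budget ratios force every equilibrium to use a staircase with infinitely many steps. We have not determined the value for nested voting gates, or for intermediate quotas on four or more types. Proposition 5.1 shows that the latter problem requires a different formula.

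## Appendix

### A. Technical result for Theorem 3.1

**Lemma A.1.** $\displaystyle\int_0^1\Phi(u)\,du=\frac1{2(1+2\delta)}$.

*Proof.* Let $\gamma,\gamma'$ be independent with law $\Gamma$. The minimum of two independent uniform variables has density $2(1-u)$, so

$$
\int_0^1\Phi=\int_0^1(1-u)\phi(u)\,du=\tfrac12\,\mathbb E\min\{\gamma,\gamma'\}.
$$

For $\delta=1$ the last expectation is $1/3$, as required. Suppose that $\delta<1$, and let $e_{ij}$ be the expected minimum of independent uniform points of $D_i$ and $D_j$.

For $j>i$, the points of $D_j$ are the midpoints of a partition of $[0,1]$ into equal cells, and each $s\in D_i$ is a cell endpoint. The average of $\min\{s,\cdot\}$ over $D_j$ is therefore exactly $s-s^2/2$. For $i\ge1$, a uniform point of $D_i$ has mean $1/2$ and second moment $(1-4^{-i})/3$. Hence

$$
e_{ij}=\tfrac13+\tfrac16\,4^{-i}\qquad(j>i).
$$

Two independent uniform points of $D_i$ have mean absolute difference $(1-4^{1-i})/3$, so

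$$
e_{ii}=\tfrac13+\tfrac23\,4^{-i}.
$$

Both formulas also hold for $i=0$.

The two levels both equal $i$ with probability $(1-\theta)^2\theta^{2i}$. They differ and have minimum $i$ with probability $2(1-\theta)\theta^{2i+1}$. Thus

$$
\begin{aligned}
\mathbb E\min\{\gamma,\gamma'\}
&=\frac13+\Big[\frac23(1-\theta)^2+\frac13(1-\theta)\theta\Big]\sum_{i\ge0}\Big(\frac{\theta^2}4\Big)^i\\
&=\frac13+\frac{4(1-\theta)}{3(2+\theta)}=\frac{2-\theta}{2+\theta}=\frac1{1+2\delta}.\qquad∎
\end{aligned}
$$

### B. Proof of Proposition 5.1

The three positive cases follow from Theorem 5.1.

**The case $(k,T)=(3,4)$.** Take $X_t=1/6$ and $Y_t=1/16$ for all $t$. Then $R_{3,4}=1/2$, so the formula predicts that $\mathcal X$ loses with probability $1/4$.

Suppose that the worst-case losing probability of $\mathcal X$ can be made at most $1/4+\varepsilon$ for every $\varepsilon>0$. The admissible strategies form a weakly compact set, since their means are bounded. The event that $\mathcal Y$ wins is open, so its probability is lower semicontinuous. A weak limit therefore gives a strategy $x$ with worst-case losing probability at most $1/4$.

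After a uniformly random permutation of the types, we may assume that $x$ is exchangeable. It then loses with probability at most $1/4$ against every strategy whose expected total allocation is at most $1/4$. Indeed, a random permutation of such a strategy is admissible and has the same payoff.

In particular, $(x_1,x_2,x_3)$ loses with probability at most $1/4$ in the two-out-of-three game with $X_t=1/6$ and $Y_t=1/12$. That game has $R=1/2$ and $\delta=1$, so this is an equilibrium strategy. By Theorem 3.1(iii), each $x_t$ is distributed as $U^2/2$. Consequently, $N=\#\{t\le4:x_t<1/8\}$ has mean $2$.

For $j=2,3,4$, let $f_j(N)$ be the conditional probability that $\mathcal Y$ wins by allocating $1/8$ to each of $j$ uniformly chosen types. The values are as follows.

| $N$ | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| $f_2$ | 0 | 0 | 1/6 | 1/2 | 1 |
| $f_3$ | 0 | 0 | 1/2 | 1 | 1 |
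| $f_4$ | 0 | 0 | 1 | 1 | 1 |

Using this allocation with probability $2/j$ costs $1/4$ in expectation, so $\mathbb Ef_j(N)\le j/8$. The table also shows that

$$
N\le1+2f_2(N)+\tfrac23f_3(N)+\tfrac13f_4(N).
$$

Taking expectations gives $2\le1+\frac12+\frac14+\frac16=\frac{23}{12}$, a contradiction. Hence there is $\varepsilon_0>0$ such that $\mathcal X$ cannot guarantee more than $3/4-\varepsilon_0$.

**The remaining cases.** Player $\mathcal Y$ needs $l=T-k+1$ types. Suppose first that $k\ge3$ and $l\ge2$. To the four types above, add $k-3$ types with ratio $\varepsilon$ and $l-2$ types with ratio $1/\varepsilon$.

Let $\mathcal Y$ allocate its whole budget deterministically on each type of the second kind. By Markov's inequality, it loses each of them with probability at most $\varepsilon$. If it wins all of them and two of the original four, it wins the contest. So $\mathcal X$ cannot guarantee more than $3/4-\varepsilon_0+T\varepsilon$.

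On the other hand, (7) gives $R_{k,T}\to1/2$ as $\varepsilon\to0$, so $L(R_{k,T})\to3/4$. The formula therefore fails for small $\varepsilon$.

The only case left is $k=2$ and $l\ge3$, where we exchange the players. The same upper bound applies, because losing ties cannot improve a player's guarantee. ∎
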